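# THE PRICE OF A MISSING RECORD: MINIMAX REGRET FOR BUDGET-CENSORED VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that interrupts verification at random must tune its cutoff probabilities from the records those cutoffs produce. Anonymous (2027) showed that exactly unbiased feedback needs two independent records for the cost–second-moment criterion and three for its finite-batch version. That theorem does not constrain methods that accept bias or reuse history. We determine the minimax regret over all methods. Suppose the law moves by at most $\delta$ per round for $N$ rounds, with $H$ strata, $K$ checkpoints, and $r$ records per round. At or above the record threshold, the regret is of order $HK\log N$, improving the earlier $O(\sqrt N)$ guarantee against a fixed schedule. Below it, there is an additional term of exact order $N\delta^{2r+2}$ if the drift is fixed in advance. This term becomes $N\delta^{(2r+4)/3}$ if the drift reacts to past records. The lower bounds hold even for uncensored traces, and Newton updates with explicit censored feedback attain every rate. Constants depend on the batch size, record count, overhead, and survival floor.

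## 1 INTRODUCTION

Stopping a verifier early saves work but hides the reward of the interrupted program. Random cutoffs with inverse weighting keep the policy gradient unbiased (Horvitz & Thompson, 1952; Beatson & Adams, 2019). The best cutoff probabilities depend on unknown moments, and those moments change during training.

Anonymous (2027) derived the criterion $\Phi=C\{M+(n-1)\|\gamma\|^2\}$ for a minibatch of size $n$. Here $C$ is the expected charge, and $M$ and $\gamma$ are the second moment and mean of the corrected gradient. Their main result, Theorem 5, identifies how many records an exactly unbiased estimate of $\nabla\Phi$ requires. The answer is two when $n=1$ and three otherwise. They note that this is not a regret lower bound and does not cover historical plug-in methods, which performed better in their stationary experiment.

We ask what any method must lose when it has fewer records. If the law can change by a constant amount per round, the same thresholds separate linear regret from logarithmic regret. If the law changes slowly, neighboring rounds can partly replace the missing records, and we find the exact order of the remaining loss.

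That order depends on how the law moves. A policy is updated from the same records that the allocator uses, so its motion can be correlated with their sampling noise. Allowing this dependence changes the per-round price from $\delta^4$ to $\delta^2$ with one record, and from $\delta^6$ to $\delta^{8/3}$ with two.

## 2 CENSORED RECORDS UNDER A CHANGING LAW

We use the observation model of Anonymous (2027), rescaled so that the reference budget and score bound equal one. A *draw* is a triple $(h,\tau,Z)$. The stratum $h\in[H]$ is known before verification, and $\tau\in(0,1]$ is the capped verification time. The vector $Z\in\mathbb R^d$, with $\|Z\|\le1$, is the policy score times the centered reference reward. The prompts, policy, and verifier together induce its law $P$.

Fix checkpoints $0=b_0<\dots<b_K=1$, an overhead $c_0>0$, and a floor $\epsilon\in(0,1)$. Put $\ell=\log(1/\epsilon)$. A schedule is a vector of log-survivals in

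$$\mathcal U=\{u\in\mathbb R^{H\times K}:0\ge u_{h1}\ge\dots\ge u_{hK}\ge-\ell\}.$$

We index coordinates by cells $i=(h',k)$. A draw ends in cell $\iota=(h,\min\{k:\tau\le b_k\})$ and has potential work $W_i=\mathbf 1\{h=h'\}(\min\{\tau,b_k\}-\min\{\tau,b_{k-1}\})$. Given an independent uniform $U\in(0,1)$, its *record* consists of

$$v_i=W_i\mathbf 1\{U\le e^{u_i}\},\qquad \mathbf e_i=\mathbf 1\{\iota=i,\ U\le e^{u_i}\},\qquad g=Ze^{-u_\iota}\mathbf 1\{U\le e^{u_\iota}\},$$

together with $D=c_0+\sum_iv_i$ and $m=\|g\|^2$. Define

$$c_i=\mathbb EW_i,\qquad a_i=\mathbb E[\|Z\|^2\mathbf 1\{\iota=i\}],\qquad A=\sum_ia_i,\qquad\gamma=\mathbb EZ.$$

Then $\sum_ic_i\le1$ and $\|\gamma\|^2\le A\le1$. With $\nu=n-1$, the criterion is

$$\Phi_P(u)=C(u)\{M(u)+\nu\|\gamma\|^2\},\quad C(u)=c_0+\sum_ic_ie^{u_i},\quad M(u)=\sum_ia_ie^{-u_i}.\tag{1}$$

Averaging over $U$ gives

$$\mathbb Ev=\nabla C,\quad\mathbb ED=C,\quad\mathbb Em=M,\quad\mathbb E[m\mathbf e]=-\nabla M,\quad\mathbb Eg=\gamma.\tag{2}$$

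**Drift.** We measure the change between two laws by

$$\rho(P,P')=\max\left\{\|\sqrt c-\sqrt{c'}\|,\ \|\sqrt a-\sqrt{a'}\|,\ \frac{\|\gamma-\gamma'\|}{\sqrt A+\sqrt{A'}}\right\},$$

with coordinatewise roots and $0/0=0$. It is at most the Hellinger distance $\mathrm{Hel}(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. It also stays small under small relative changes of the score function (Appendix D.1).

**Protocol.** In round $t\le N$, the allocator chooses $u_t\in\mathcal U$ from its past observations and its own randomness. It receives $r$ conditionally independent records from $(P_t,u_t)$ and incurs $\Phi_t(u_t)$, where $\Phi_t=\Phi_{P_t}$. We require $\rho(P_t,P_{t+1})\le\delta$ on every path.

An *oblivious* environment draws the whole sequence $(P_t)$ before play. A *reactive* environment may choose $P_t$ from a private seed and the events of earlier rounds. For either class, the minimax regret is

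$$\mathcal R_N=\inf_{\text{allocator}}\ \sup_{\text{environment}}\ \max_{z\in\mathcal U}\ \mathbb E\sum_{t=1}^N\{\Phi_t(u_t)-\Phi_t(z)\}.$$

Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $n,r,\epsilon,c_0$.

## 3 WHAT DOES A MISSING RECORD COST?

Let $r_\star=2$ if $n=1$, and let $r_\star=3$ if $n\ge2$. Define the per-round price $\mathcal D$ as follows.

| Records per round | Oblivious drift | Reactive drift |
|---|---|---|
| $r=1$ | $\delta^4$ | $\delta^2$ |
| $r=2<r_\star$ | $\delta^6$ | $\delta^{8/3}$ |
| $r\ge r_\star$ | $0$ | $0$ |

**Theorem 1 (Minimax regret at every record order).** *Let $K\ge2$, $b_1\le1/2$, and $w=\min_k(b_k-b_{k-1})$. For every $H,d\ge1$, $\delta\in[0,1]$, and $N\ge(HK^2/w)^2$,*

$$\mathcal R_N\asymp HK\log N+N\mathcal D.\tag{3}$$

*The lower bound persists if the allocator may adapt its cutoffs from draw to draw or observe complete draws. The result also holds with $\rho$ replaced by Hellinger distance.*

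The theorem places no restriction on bias or memory. The conditions on $K$, $b_1$, and $N$ are used only in the lower bound. Appendix A proves the upper bound. Appendices B and C prove the two terms of the lower bound.

For oblivious drift, the proof uses two random laws whose first $r$ moments agree. They generate the same distribution of $r$ records but have different mean allocation gradients. The necessity statement of Anonymous (2027, Theorem 5) is an immediate by-product.

### 3.1 WHEN THE DRIFT REACTS TO THE RECORDS

A reactive environment can hide a larger discrepancy. Over $\delta^{-2/3}$ rounds, it can build up a hidden displacement of size $f\asymp\delta^{1/3}$. We construct two environments whose posteriors for this displacement have the same first $r$ moments and differ by a relative amount $\vartheta$.

Each Bayes update disturbs the moment equalities. The second environment restores them by moving its hidden state a distance $O(\vartheta f^2)$, so it can afford $\vartheta\asymp\delta^{1/3}$. The two transcripts then have exactly the same distribution at every horizon. Their mean gradients differ by order $\vartheta f^{r+1}\asymp\delta^{(r+2)/3}$, and the square of this gap is the reactive price.

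## 4 LEARNING THE ALLOCATION FROM ONE, TWO, OR THREE RECORDS

For records $X,X',X''$, we use the pair and triple kernels of Anonymous (2027):

$$\mathsf F(X,X')=m'(v-D\mathbf e'),\qquad\mathsf T(X,X',X'')=\tfrac13\{v\langle g',g''\rangle+v'\langle g,g''\rangle+v''\langle g,g'\rangle\}.$$

The schedule is held fixed over a block of at most three rounds, while the law continues to move. Number the rounds within a block from one, and write $X_t,X_t',X_t''$ for the records of round $t$. The feedback $\Gamma$ estimates the sum of $\nabla\Phi_t$ over the block.

**(a) At least $r_\star$ records.** Use one round and

$$\Gamma=\mathsf F(X_1,X_1')+\nu\mathsf T(X_1,X_1',X_1'').$$

The second term is absent when $n=1$.

**(b) One record.** Use three rounds and

$$\Gamma=\tfrac12\sum_{s\ne t}\mathsf F(X_s,X_t)+3\nu\mathsf T(X_1,X_2,X_3).$$

**(c) Two records, oblivious drift.** Use three rounds and

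$$\Gamma=\sum_t\mathsf F(X_t,X_t')+\nu\Big\{\tfrac32\sum_{s\ne t}\mathsf T(X_s,X_s',X_t)-6\,\mathsf T(X_1,X_2,X_3)\Big\}.$$

The signed weights cancel the drift through second order.

**(d) Two records, reactive drift.** Put $L=\lceil\delta^{-2/3}\rceil$. Let $\bar g$ average one gradient $g$ from each of the $L$ rounds preceding the block, and shrink it to

$$y=\big(1-7\delta^{1/3}/\|\bar g\|\big)_+\,\bar g.$$

Set $y=0$ if $\bar g=0$, if $\delta=0$, or if fewer than $L$ rounds have passed. Use two rounds and

$$\Gamma=\sum_{t=1}^2\Big[\mathsf F(X_t,X_t')+\nu v_t\{2\langle g_t',y\rangle-\|y\|^2\}\Big]+2\nu\,v_1\langle g_2-y,g_2'-y\rangle.$$

Only the term for the residual $\|\gamma_t-y\|^2$ combines different rounds. The shrinkage keeps $y$ from adding noise when the signal, and hence the curvature, nearly vanishes.

**Algorithm 1** Newton allocation from block feedback

1. Start with $u^{(1)}\in\mathcal U$, $\Sigma_0=I$, and a step $\eta>0$.
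2. Play $u^{(j)}$ throughout block $j$, and form $\Gamma_j$ by the applicable rule.
3. Set $\Sigma_j=\Sigma_{j-1}+\eta^2\Gamma_j\Gamma_j^\top$.
4. Obtain $u^{(j+1)}$ by projecting $u^{(j)}-\eta\Sigma_j^{-1}\Gamma_j$ onto $\mathcal U$ in the norm $\|x\|_{\Sigma_j}^2=x^\top\Sigma_jx$.

**Theorem 2 (Attaining the rates).** *There is a step $\eta$, depending only on $n,\epsilon,c_0$, for which Algorithm 1 has regret $\lesssim HK\log N+N\mathcal D$ for all checkpoints and all $N\ge2$. Rule (a) needs no restriction on the drift.*

The criterion is not uniformly strongly convex, since any $a_i$ may vanish. The proof instead bounds the feedback's noise and bias in each direction using the curvature in that direction. Only rule (d) needs to know $\delta$.

## 5 CONSEQUENCES AND LIMITS

**The record threshold binds every method.** For fixed $H$, $K$, and $\delta>0$, regret is $\Theta(N)$ below $r_\star$ and $\Theta(\log N)$ from $r_\star$ onward. If the allocator uses exactly the policy minibatch, then $r=n$. The rows of the table then describe batches of size one, two, and at least three.

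**Slow drift permits fewer records.** Fix $H$ and $K$, and put $\lambda_N=(\log N)/N$. Under reactive drift, logarithmic regret is attainable with one record if and only if $\delta=O(\lambda_N^{1/2})$. With two records and $n\ge2$, the condition is $\delta=O(\lambda_N^{3/8})$. The corresponding oblivious exponents are $1/4$ and $1/6$.

For example, take $\delta=N^{-1/4}$ and $n\ge2$. One, two, and three records give reactive regrets of order $N^{1/2}$, $N^{1/3}$, and $\log N$. All three give logarithmic regret under oblivious drift.

**A changing verifier is not needed.** Anonymous (2027) keep the trace law fixed and let the policy move. The lower bounds can be realized in that setting.

**Proposition 3 (Fixed trace law).** *If the policy dimension is unrestricted, the lower bounds in (3) hold for $\rho$-drift with a prompt distribution and trace law fixed before round one. The policy in each round may be disclosed to the allocator.*

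The construction in Appendix D.2 moves the policy onto new programs in every round. It is a worst-case predictable policy path, not a gradient-ascent path. Additional assumptions, such as known and bounded likelihood ratios between successive policies, could make history more useful.

## 6 RELATION TO PRIOR WORK

The closest work is Anonymous (2027). The model, criterion, convex expansion, and kernels $\mathsf F,\mathsf T$ are theirs, and our hard family elaborates their two-checkpoint example. Their record-order argument builds on Halmos (1946) and Hoeffding (1948). Their Theorem 6 gives $O(\sqrt N)$ regret against a fixed schedule with at least three records. It also covers moving comparators, which we do not study. Beatson & Adams (2019) earlier tuned truncation online using a cost–second-moment criterion.

Algorithm 1 uses the Online Newton Step of Hazan et al. (2007). Absorbing a second-order regret term into expected curvature is an established route to fast rates (van Erven & Koolen, 2016). Borsos et al. (2019) apply Newton updates to importance sampling. Their loss is linear in the unknown squared losses, so one observation already gives unbiased feedback.

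Frongillo et al. (2019) pool observations at nearby covariates for multi-observation losses, with an error of first order in total variation. Wang et al. (2008) use differences and moment matching to show that a rough mean enters the risk of variance estimation through a fourth power. Our oblivious one-record rate is an analogue of their result. Neither paper allows the law to react to the samples.

The window length $\delta^{-2/3}$ is familiar from learning under drift (Barve & Long, 1997). Moving states to realize a prescribed posterior is a device from filtering (Reich, 2013), which we use here to keep two environments indistinguishable. The logarithmic lower bound applies the van Trees inequality (Gill & Levit, 1995).

## 7 DISCUSSION

Two and three records are exactly the thresholds at which drift stops affecting the order of minimax allocation regret. Below them, history is a partial substitute. Its value depends both on the speed of the drift and on whether the drift responds to the data.

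The rates are sharp in $N$, $\delta$, $H$, and $K$ over the stated range. We have not determined the best dependence on $n$, $r$, $\epsilon$, or $c_0$, or whether rule (d) can dispense with knowing $\delta$. The results concern the allocation criterion and make no empirical claim about training speed.

## A BLOCK FEEDBACK AND THE UPPER BOUNDS

### A.1 Curvature and elementary factors

For a direction $x$, put

$$\alpha_P=\sum_ia_ix_i^2,\qquad\chi_P=\sum_ic_ix_i^2,\qquad Q_P(x)=\alpha_P+A_P\chi_P.$$

**Lemma 4 (Curvature).** *Let $\mu=\min\{c_0/3,\epsilon/2\}$. For $u,z\in\mathcal U$,*

$$\Phi_P(z)\ge\Phi_P(u)+\langle\nabla\Phi_P(u),z-u\rangle+\tfrac\mu2Q_P(u-z).$$

*Proof.* Expand (1) as $c_0\sum_ja_je^{-u_j}+\sum_{i,j}c_ia_je^{u_i-u_j}+\nu\|\gamma\|^2C(u)$. The last term is convex. Hence, throughout $\mathcal U$,

$$x^\top\nabla^2\Phi_P\,x\ge c_0\alpha_P+\epsilon\sum_{i,j}c_ia_j(x_i-x_j)^2.$$

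Using $x_i^2\le2x_j^2+2(x_i-x_j)^2$ and $\sum_ic_i\le1$ gives

$$Q_P(x)\le3\alpha_P+2\sum_{i,j}c_ia_j(x_i-x_j)^2.$$

The Hessian therefore dominates $\mu Q_P$. Apply Taylor's theorem. □

Fix $u\in\mathcal U$ and $\|x\|_\infty\le\ell$. We assign a scale $S_P$ to each of five *factors* of a record.

| Factor $Y$ | $\langle v,x\rangle$ | $m$ | $D$ | $m\langle\mathbf e,x\rangle$ | $g$ |
|---|---|---|---|---|---|
| Scale $S_P$ | $\sqrt{\chi_P}$ | $\sqrt{A_P}$ | $1$ | $\sqrt{\alpha_P}$ | $\sqrt{A_P}$ |

**Lemma 5 (Factors).** *For each factor, with $\rho=\rho(P,P')$,*

$$\mathbb E_P\|Y\|^2\lesssim S_P^2\lesssim1,\qquad|S_P-S_{P'}|\lesssim\rho,\qquad\|\mathbb E_PY-\mathbb E_{P'}Y\|\lesssim\rho\,(S_P+S_{P'}).$$

*Moreover, $|\sqrt{A_P}-\sqrt{A_{P'}}|\le\rho$.*

*Proof.* Since $\sum_iv_i\le1$, we have $\langle v,x\rangle^2\le\sum_iv_ix_i^2$, whose mean is at most $\chi_P$. Also $D\le1+c_0$, and

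$$\mathbb Em^2\le\epsilon^{-3}A_P,\qquad\mathbb E(m\langle\mathbf e,x\rangle)^2\le\epsilon^{-3}\alpha_P,\qquad\mathbb E\|g\|^2\le\epsilon^{-1}A_P.$$

Each nonconstant scale is a weighted Euclidean norm of $\sqrt a$ or $\sqrt c$, with weights $1$ or $|x_i|\le\ell$. The triangle inequality gives the bounds on changes of scale.

For the means, Cauchy–Schwarz gives

$$\sum_i|c_i-c_i'||x_i|\le\|\sqrt c-\sqrt{c'}\|\,(\sqrt{\chi_P}+\sqrt{\chi_{P'}}).$$

The same inequality holds with $a$ in place of $c$, and with $|x_i|$ replaced by one. By (2), these cover the first four factors. The bound for $g$ is part of the definition of $\rho$. □

Both $\langle\mathsf F,x\rangle$ and $\langle\mathsf T,x\rangle$ are sums of products with one factor from each argument. Under a single law, the product of the scales in each term is at most $\sqrt{Q_P(x)}$.

Let $F(P,P')$ and $T(P,P',P'')$ be the means of these two expressions for independent records with the indicated laws. Extend both forms multilinearly to signed measures. The form $T$ is symmetric, and (2) gives

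$$\langle\nabla\Phi_P(u),x\rangle=F(P,P)+\nu T(P,P,P).\tag{4}$$

### A.2 The block estimate

Fix $z\in\mathcal U$. For a block played at $u$, put $x=u-z$. Let $\mathbb E_*$ condition on everything determined before the block's first draws, including its first law $P_1$. In the oblivious case, it also conditions on the entire sequence of laws. Set $\mathsf Q=\mathbb E_*\sum_tQ_t(x)$, where the sum is over the block and a subscript $t$ refers to $P_t$.

**Lemma 6 (Noise and bias).** *There are a constant $C_1\lesssim1$ and nonnegative variables $\omega$, each determined at the start of its block, such that*

$$\mathbb E_*\langle\Gamma,x\rangle^2\le C_1(\mathsf Q+\omega),\qquad\Big|\mathbb E_*\Big\langle\Gamma-\sum_t\nabla\Phi_t(u),x\Big\rangle\Big|\le C_1(\sqrt{\omega\mathsf Q}+\omega),$$

*and $\mathbb E\sum_{\rm blocks}\omega\lesssim1+N\mathcal D$.*

*Proof.* We treat the rules in turn.

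**Rule (a).** Independence, Lemma 5, and (4) give the claim with $\omega=0$.

**Rules (b) and (c), oblivious drift.** All records in the block are conditionally independent. Let $\bar A,\bar\alpha,\bar\chi$ be the maxima over the block. Clearly $\bar\alpha\le\mathsf Q$. We also have

$$\bar A^k\bar\chi\lesssim\mathsf Q+\delta^{2k+2},\qquad k=1,2.\tag{5}$$

To see this, let $A_s=\bar A$ and $\chi_t=\bar\chi$. If $A_t\ge\bar A/4$ or $\chi_s\ge\bar\chi/4$, then $\bar A^k\bar\chi\le4\mathsf Q$. Otherwise both scales change by at least half their maximum within the block. Lemma 5 then gives $\sqrt{\bar A}\lesssim\delta$ and $\sqrt{\bar\chi}\lesssim\delta$, proving (5).

For rule (b), multilinear expansion shows that the target minus the mean is

$$\tfrac12\sum_{s<t}\big\{F(P_s-P_t,P_s-P_t)+\nu T(P_1+P_2+P_3,P_s-P_t,P_s-P_t)\big\}.$$

By Lemma 5, each difference contributes $O(\delta)$ times the largest scale of its factor. The bias is therefore $\lesssim\delta^2(\bar\alpha+\bar A\bar\chi)^{1/2}$. The second moment is $\lesssim\bar\alpha+\bar A\bar\chi$. By (5), we may take $\omega=\delta^4$.

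For rule (c), put $\bar P=(P_1+P_2+P_3)/3$. Expansion gives

$$\sum_tT(P_t,P_t,P_t)-\tfrac32\sum_{s\ne t}T(P_s,P_s,P_t)+6T(P_1,P_2,P_3)=\tfrac{27}2T(P_1-\bar P,P_2-\bar P,P_3-\bar P).$$

The pair terms are unbiased. Hence the bias is $\lesssim\delta^3(\bar A^2\bar\chi)^{1/2}$, and the second moment is $\lesssim\mathsf Q+\bar A^2\bar\chi$. By (5), we may take $\omega=\delta^6$.

**Rule (b), reactive drift.** Let $Y$ be a factor from round $t$, and let $S$ be its scale under $P_1$. Lemma 5 gives the pathwise bounds

$$\mathbb E_{P_t}\|Y\|^2\lesssim(S+\delta)^2,\qquad\|\mathbb E_{P_t}Y-\mathbb E_{P_1}Y\|\lesssim\delta(S+\delta).$$

Each product in $\langle\Gamma,x\rangle$ has at most one factor per round, and its scales satisfy $\prod(S+\delta)\lesssim\sqrt{Q_1}+\delta$. Conditioning backward in time bounds its second moment by $O(Q_1+\delta^2)$.

For its mean, replace the factors by their $P_1$-means, beginning with the latest. Each replacement changes the expectation by $O(\delta(\sqrt{Q_1}+\delta))$. After all replacements, the total is $3\langle\nabla\Phi_1,x\rangle$. The same factor bounds and (4) give

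$$|\langle\nabla\Phi_t-\nabla\Phi_1,x\rangle|\lesssim\delta(\sqrt{Q_1}+\delta).$$

Thus $\omega=\delta^2$ suffices.

**Rule (d), bounds on $y$.** First suppose that $\delta>0$ and the window is complete. Let $s$ range over its $L$ rounds, and put $\zeta=\|\gamma_1-y\|+\delta$.

Martingale orthogonality bounds the mean square of $L^{-1}\sum_s(g_s-\gamma_s)$ by $1/(\epsilon L)$. Also $\|\gamma_s-\gamma_1\|\le2L\delta$ and $\|y-\bar g\|\le7\delta^{1/3}$. Therefore

$$\mathbb E\zeta^2\lesssim\delta^{2/3}.\tag{6}$$

Define the event

$$\mathcal E=\Big\{\sum_s\|g_s\|\le2\sum_s\sqrt{A_s}+L\delta^{1/3}\Big\}.$$

The variable $\epsilon\|g_s\|$ lies in $[0,1]$ and has conditional mean at most $\epsilon\sqrt{A_s}$. Since $e^p\le1+2p$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp\{\epsilon\sum_s(\|g_s\|-2\sqrt{A_s})\}\le1$. Markov's inequality yields

$$\Pr(\mathcal E^c)\le\exp(-\epsilon\delta^{-1/3})\lesssim\delta^{8/3}.\tag{7}$$

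For either round $t$ of the block, $\sqrt{A_s}\le\sqrt{A_t}+(L+1)\delta\le\sqrt{A_t}+3\delta^{1/3}$. On $\mathcal E$, it follows that $\|\bar g\|\le2\sqrt{A_t}+7\delta^{1/3}$. Hence

$$\|y\|\le2\sqrt{A_t},\qquad t=1,2.\tag{8}$$

If the window is incomplete or $\delta=0$, then $y=0$. In that case (8) is automatic, and we let $\mathcal E$ be the sure event.

**Rule (d), bias and noise.** Work on $\mathcal E$. Put

$$\Xi_t=\|\gamma_t-y\|^2,\qquad k_t=\langle\nabla C_t(u),x\rangle,\qquad\hat k=\langle v_1,x\rangle.$$

In direction $x$, the round-$t$ bracket in rule (d) has conditional mean $\langle\nabla\Phi_t,x\rangle-\nu k_t\Xi_t$. Since $\mathbb E_*\hat k=k_1$ and $\Xi_1$ is determined at the start of the block, the bias equals

$$\nu\,\mathbb E_*[2\hat k\,\Xi_2-k_1\Xi_1-k_2\Xi_2]=\nu\,\mathbb E_*[(2\hat k-k_1)(\Xi_2-\Xi_1)+(k_1-k_2)\Xi_2].\tag{9}$$

For $s,t\in\{1,2\}$, (8) and the drift bound give $\sqrt{\Xi_t}\le3\min\{\zeta,\sqrt{A_s}+\delta\}$. Considering $\sqrt{A_s}\ge\delta$ and $\sqrt{A_s}<\delta$ separately shows that

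$$(\sqrt{A_s}+\delta)\min\{\zeta,\sqrt{A_s}+\delta\}\le2\zeta\sqrt{A_s}+4\delta^2.$$

We also have $|\Xi_2-\Xi_1|\le\delta(2\sqrt{A_1}+\delta)(\sqrt{\Xi_1}+\sqrt{\Xi_2})$. Thus, pathwise and for both values of $s$,

$$\Xi_2\lesssim\zeta\sqrt{A_s}+\delta^2,\qquad|\Xi_2-\Xi_1|\lesssim\delta(\zeta\sqrt{A_1}+\delta^2).$$

Lemma 5 gives $\mathbb E_*|2\hat k-k_1|\lesssim\sqrt{\chi_1}$ and $|k_1-k_2|\lesssim\delta(\sqrt{\chi_1}+\sqrt{\chi_2})$. Pair each $\chi_s$ with the bound containing $A_s$ and apply Jensen's inequality. The absolute value of (9) is then $\lesssim\delta\zeta\sqrt{\mathsf Q}+\delta^3$.

By (8) and independence within rounds, the brackets in rule (d) have second moment $\lesssim\mathsf Q$ in direction $x$. Conditioning on round one, the final term has second moment $\lesssim\chi_1(\sqrt{A_1}+\delta)^4\lesssim\mathsf Q+\delta^4$.

Off $\mathcal E$, both noise and bias are bounded by constants, because $\|g\|,\|y\|\le1/\epsilon$. We may therefore take

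$$\omega=\delta^2\zeta^2+\delta^3+\mathbf 1_{\mathcal E^c}.$$

This vanishes if $\delta=0$. Otherwise (6) and (7) give $\mathbb E\omega\lesssim\delta^{8/3}$ for complete windows. The at most $L$ earlier blocks contribute $O(L\delta^2)=O(1)$ in total. □

### A.3 Proof of Theorem 2

Let $x_j=u^{(j)}-z$. Nonexpansiveness of the projection gives

$$\|x_{j+1}\|_{\Sigma_j}^2\le\|x_j\|_{\Sigma_{j-1}}^2+\eta^2\langle\Gamma_j,x_j\rangle^2-2\eta\langle\Gamma_j,x_j\rangle+\eta^2\Gamma_j^\top\Sigma_j^{-1}\Gamma_j.$$

The last term equals $1-\det\Sigma_{j-1}/\det\Sigma_j$, which is at most $\log(\det\Sigma_j/\det\Sigma_{j-1})$. Every rule has $\|\Gamma_j\|\lesssim1$, and $\|x_1\|^2\le HK\ell^2$. For constant $\eta$, summation gives

$$\sum_j\langle\Gamma_j,x_j\rangle\le\frac\eta2\sum_j\langle\Gamma_j,x_j\rangle^2+O(HK\log N).$$

An unfinished final block costs $O(1)$. By Lemmas 4 and 6, the regret against $z$ is at most

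$$O(HK\log N)+\mathbb E\sum_j\Big\{\frac{\eta C_1}2(\mathsf Q_j+\omega_j)+C_1\sqrt{\omega_j\mathsf Q_j}+C_1\omega_j-\frac\mu2\mathsf Q_j\Big\}.$$

Choose $\eta=\mu/(2C_1)$ and use $C_1\sqrt{\omega\mathsf Q}\le\mu\mathsf Q/4+C_1^2\omega/\mu$. All terms in $\mathsf Q_j$ cancel, and Lemma 6 bounds the remainder. □

## B THE DRIFT LOWER BOUNDS

Assume $r<r_\star$ and $\delta>0$.

### B.1 A hard family

Put $\kappa=\min\{1,c_0\}/(4n)$. For $|\lambda|\le1/4$ and $0<\beta\le1/8$, define $P_{\lambda,\beta}$ as follows. Every draw is in stratum one. The time $\tau$ equals $1$ with probability $(1+\lambda)/2$ and $b_1$ otherwise. The score $\psi$ is a uniform sign independent of $\tau$. Set $Z=\psi R$, where the binary reward $R$ has joint success masses

$$\Pr(\tau=b_1,\psi=1,R=1)=\kappa/2,\qquad\Pr(\tau=b_1,\psi=-1,R=1)=\kappa(\tfrac12-\lambda),$$

$$\Pr(\tau=1,\psi=1,R=1)=\Pr(\tau=1,\psi=-1,R=1)=\beta/2.$$

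All four failure masses are at least $1/16$. We have $a_{11}=\kappa(1-\lambda)$, $a_{1K}=\beta$, and $\gamma=\kappa\lambda$.

**Observations.** Each of the eight atoms has likelihood ratio $1+\lambda Y$ relative to $P_{0,\beta}$, with $|Y|\le2$. By averaging, so does every nonempty set of atoms. We let the allocator observe any function of each draw, selected from its earlier observations and its own randomness. This includes adaptive censoring and complete observation. The likelihood ratio of a round is then

$$\prod_{j=1}^r(1+\lambda Y_j),\qquad|Y_j|\le2,\tag{10}$$

a polynomial of degree at most $r$ in $\lambda$. Each $Y_j$ has conditional mean zero under $P_{0,\beta}$. Its conditional mean under $P_{\lambda,\beta}$ is therefore at most $4|\lambda|$ in absolute value.

**Reduction to one coordinate.** Lowering $u_{1k}$ to $u_{1K}$ for $1<k<K$ preserves $M$ and cannot increase $C$. Next, raise the entire row until its first entry is zero. The derivative of $\Phi$ along this shift is

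$$(C-c_0)\nu\gamma^2-c_0M\le\nu\kappa^2\lambda^2-c_0\kappa(1-\lambda)\le0.$$

Let $z(x)$ have every row equal to $(0,x-\ell/2,\dots,x-\ell/2)$, where $|x|\le\ell/2$. We have shown that $\Phi(u)\ge\Phi(z(x))$ for $x=u_{1K}-u_{11}+\ell/2$. With $B=c_0+b_1$, direct expansion gives

$$\Phi(z(x))=\text{const}(\lambda,\beta)+\sqrt\epsilon\,\{\varphi(\lambda)e^x+(B\beta/\epsilon)e^{-x}\},\tag{11}$$

$$\varphi(\lambda)=\tfrac12(1-b_1)\kappa\,\{1-(1-\nu\kappa)\lambda^2+\nu\kappa\lambda^3\}.$$

The last expression in braces lies in $[15/16,1]$. We always choose $\beta=\epsilon\bar\varphi/B$, where $\bar\varphi$ is an average of values of $\varphi$. This ensures $1\lesssim\beta\le1/8$. All atom masses are then bounded below, so

$$\rho(P_{\lambda,\beta},P_{\lambda',\beta'})\le\mathrm{Hel}(P_{\lambda,\beta},P_{\lambda',\beta'})\lesssim|\lambda-\lambda'|+|\beta-\beta'|.\tag{12}$$

**An invisible perturbation.** On $[-1,1]$, take the signed Legendre polynomial $q(\xi)=(1-3\xi^2)/2$ if $r=1$, and $q(\xi)=(5\xi^3-3\xi)/2$ if $r=2$. Then $|q|\le1$, and $q$ is orthogonal to all polynomials of degree at most $r$. Integration gives

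$$\int_{-1}^1\varphi(f\xi)q(\xi)\,d\xi=\kappa_rf^{r+1},\tag{13}$$

where $\kappa_1=\frac2{15}(1-b_1)\kappa(1-\nu\kappa)$ and $\kappa_2=\frac2{35}(1-b_1)\nu\kappa^2$. Because $r<r_\star$, we have $\kappa_r\asymp1$.

### B.2 From indistinguishability to regret

Let $\mathcal H_t$ contain the allocator's randomness and its observations before round $t$.

**Lemma 7 (Two environments).** *Suppose environments 0 and 1 use laws $P_{\lambda_t,\beta_t}$ and generate the same distribution of transcripts. Suppose both set $\beta_t=\epsilon\bar\varphi_t/B$, where $\bar\varphi_t=\mathbb E_0[\varphi(\lambda_t)\mid\mathcal H_t]$. Put $\Delta_t=\mathbb E_1[\varphi(\lambda_t)\mid\mathcal H_t]-\bar\varphi_t$. If a number $\Delta\lesssim1$ satisfies*

$$0\le\Delta_t\le\Delta,\qquad\mathbb E\sum_t\Delta_t\gtrsim N\Delta,$$

*then the regret in one of the environments is $\gtrsim N\Delta^2$.*

*Proof.* Let $x_t$ be the reduced coordinate of $u_t$. It is $\mathcal H_t$-measurable and has the same law in both environments. In environment 0, comparison with $z(0)$ in (11) gives

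$$\mathrm{Reg}_0\ge2\sqrt\epsilon\,\mathbb E\sum_t\bar\varphi_t(\cosh x_t-1)\gtrsim\mathbb E\sum_tx_t^2.$$

In environment 1, compare with $z(-s)$, where $0<s\le\min\{1,\ell/2\}$. Using $e^{x}-e^{-s}\ge x+s/2$ and Cauchy–Schwarz,

$$\begin{aligned}\epsilon^{-1/2}\mathrm{Reg}_1&\ge\mathbb E\sum_t\{2\bar\varphi_t(\cosh x_t-\cosh s)+\Delta_t(e^{x_t}-e^{-s})\}\\&\ge\frac s2\,\mathbb E\sum_t\Delta_t-O(Ns^2)-\Delta\Big(N\,\mathbb E\sum_tx_t^2\Big)^{1/2}.\end{aligned}$$

Take $s$ to be a sufficiently small constant multiple of $\Delta$. This gives $\mathrm{Reg}_1+O(\Delta\sqrt{N\,\mathrm{Reg}_0})\gtrsim N\Delta^2$, and the claim follows. □

### B.3 Oblivious drift

Set $\lambda_t=\sigma\delta\xi_t$ for a small constant $\sigma>0$. The $\xi_t$ are independent, with density $1/2$ on $[-1,1]$ in environment 0 and $(1+q)/2$ in environment 1. Here $\beta_t$ is constant, so (12) gives drift at most $\delta$.

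By (10) and orthogonality, the transcript laws agree. By (13), $\Delta_t=\kappa_r(\sigma\delta)^{r+1}/2$. Lemma 7 gives regret $\gtrsim N\delta^{2r+2}$. □

### B.4 Reactive drift

Put $L=\lceil\delta^{-2/3}\rceil$ and $\vartheta=\delta^{1/3}/2$. If $N<2L$, then $N\mathcal D\le4$ and Appendix C suffices. Assume $N\ge2L$.

Divide time into epochs of $2L$ rounds. At position $k=0,\dots,2L-1$ of an epoch, set

$$f_t=\sigma\delta\min\{k,2L-k\}\le2\sigma\delta^{1/3}.$$

The small constant $\sigma$ is fixed below. Until then, implicit constants do not depend on it.

**Environment 0.** Draw a fresh uniform $\xi\in[-1,1]$ for each epoch, and use $\lambda_t=f_t\xi$. Let $p_t$ be its density given $\mathcal H_t$. It equals $1/2$ at the start of an epoch. Within an epoch,

$$p_{t+1}=p_t\Lambda_t,\qquad\Lambda_t=\frac{\mathcal L_t}{\int\mathcal L_tp_t},\qquad\mathcal L_t(\xi)=\prod_{j=1}^r(1+f_t\xi Y_{tj}).$$

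Set $\bar\varphi_t=\int\varphi(f_t\xi)p_t(\xi)\,d\xi$ and $\beta_t=\epsilon\bar\varphi_t/B$. These recursions define functions of the transcript, which both environments use. We have $\|\Lambda_t-1\|_\infty\lesssim f_t$, and this norm is at most $1/2$ for small $\sigma$.

**Environment 1.** Define

$$\underline p_t=\min_\xi p_t(\xi),\qquad\tilde p_t=p_t+\vartheta\,\underline p_t\,q.$$

This is a probability density bounded below by $\underline p_t/2>0$. At the start of an epoch, draw a fresh $\xi_t$ from $\tilde p_t$. In each round, use $\lambda_t=f_t\xi_t$.

Since $\Lambda_t$ has degree at most $r$, orthogonality shows that $\tilde p_t\Lambda_t$ is also a probability density. Let $G_t$ be its distribution function, and let $\tilde G_{t+1}$ be that of $\tilde p_{t+1}$. Between rounds of the same epoch, move the hidden state to

$$\xi_{t+1}=\tilde G_{t+1}^{-1}(G_t(\xi_t)).\tag{14}$$

**The transcript laws agree.** Suppose that $\xi_t$ has conditional density $\tilde p_t$ given $\mathcal H_t$ in environment 1. Orthogonality gives $\int\mathcal L_t\tilde p_t=\int\mathcal L_tp_t$ for every outcome of the round. The round therefore has the same conditional law in both environments.

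After the round, $\xi_t$ has conditional density $\tilde p_t\Lambda_t$. The map (14) gives $\xi_{t+1}$ the conditional density $\tilde p_{t+1}$. The hypothesis holds at each epoch's start, so induction proves the claim.

**The drift is admissible on every path.** Within an epoch, $|\underline p_{t+1}-\underline p_t|\le\underline p_t\|\Lambda_t-1\|_\infty$. Consequently,

$$\|\tilde p_t\Lambda_t-\tilde p_{t+1}\|_\infty\le\vartheta\,\|\underline p_t\Lambda_t-\underline p_{t+1}\|_\infty\lesssim\vartheta f_t\,\underline p_{t+1}.$$

The same bound holds for $\|G_t-\tilde G_{t+1}\|_\infty$. Since $\tilde G_{t+1}$ has slope at least $\underline p_{t+1}/2$, we obtain $|\xi_{t+1}-\xi_t|\lesssim\vartheta f_t$. In either environment,

$$|\lambda_{t+1}-\lambda_t|\lesssim\sigma\delta+\vartheta f_t^2\lesssim\sigma\delta.$$

The function $\varphi$ is Lipschitz, and $|\varphi(f_t\xi)-\varphi(0)|\lesssim f_t^2$. Thus

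$$|\beta_{t+1}-\beta_t|\lesssim|f_{t+1}-f_t|+f_t^2\|p_{t+1}-p_t\|_1\lesssim\sigma\delta+f_t^3\lesssim\sigma\delta.$$

Across an epoch boundary, $f_t=\sigma\delta$ and $f_{t+1}=0$, so both bounds hold directly. Now fix $\sigma$ small enough that (12) gives Hellinger drift at most $\delta$.

**The gap remains large.** By (13),

$$\Delta_t=\kappa_r\vartheta\,\underline p_t\,f_t^{r+1}.$$

It remains to bound $\mathbb E\underline p_t$ from below. Let $V_t=\sum_{s,j}f_sY_{sj}$, summed over the earlier rounds of the current epoch. Over an epoch, $\sum_sf_s^2\le16$.

The inequality $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$ gives $\sum_s\log\mathcal L_s(\xi)=\xi V_t+O(1)$, uniformly in $\xi$. Since $\max p_t\ge1/2$, it follows that $\underline p_t\gtrsim e^{-2|V_t|}$.

In environment 0, given $\xi$ and all earlier observations, $Y_{sj}$ has mean at most $4f_s$ in absolute value. Splitting $V_t$ into its predictable and martingale parts gives

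$$\mathbb E|V_t|\le4r\sum_sf_s^2+\Big(4r\sum_sf_s^2\Big)^{1/2}\lesssim1.$$

Jensen's inequality yields $\mathbb E\underline p_t\gtrsim1$.

Take $\Delta=\kappa_r\vartheta(\sigma\delta L)^{r+1}\asymp\delta^{(r+2)/3}$. Then $0\le\Delta_t\le\Delta$. Each complete epoch contributes $\gtrsim L\Delta$ to $\mathbb E\sum_t\Delta_t$, and complete epochs cover at least half the rounds. Lemma 7 gives regret $\gtrsim N\delta^{(2r+4)/3}$. □

## C THE STATIONARY LOWER BOUND

Write $w_k=b_k-b_{k-1}$ and $o=(1,1)$. Draw $(h,\tau)$ from the equal mixture of three distributions:

1. the point mass at $(1,b_1)$;
2. a uniform stratum with $\tau=1$;
3. a uniform stratum with, independently, $\tau=b_k$ with probability $w_k$.

Let $\pi_i=\Pr(\iota=i)$. Then $\pi_o\ge1/3$. For $i=(h,k)\ne o$,

$$\frac{w_k}{3H}\le c_i\le\frac{2w_k}{3H}\le2\pi_i.$$

Set $z_o=0$. Choose every other $z_{hk}$ in $I_k=[-k\ell/K,-(k-1)\ell/K]$, so that $z\in\mathcal U$. With $\kappa'=1/\{6(1+c_0)\}$, put

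$$a_o=\kappa'(c_0+c_o),\qquad a_i=\kappa'c_ie^{2z_i}\quad(i\ne o).$$

In cell $i$, let $R$ be Bernoulli with mean $a_i/\pi_i$. This mean is at most $1/2$ for $i=o$ and at most $1/3$ otherwise. Let $Z=\psi R$ for an independent uniform sign $\psi$, and use this law in every round.

Here $\gamma=0$ and $M(z)=\kappa'C(z)$. Hence $\partial_i\Phi(z)=0$ for $i\ne o$, while $\partial_o\Phi(z)=-\kappa'c_0C(z)<0$. Since $u_o\le0$, we have $\langle\nabla\Phi(z),u-z\rangle\ge0$ on $\mathcal U$. Lemma 4 gives

$$\Phi(u)-\Phi(z)\gtrsim\sum_{i\ne o}c_i(u_i-z_i)^2.\tag{15}$$

We use the following form of the van Trees inequality (Gill & Levit, 1995). Suppose a scalar parameter has a smooth prior density on a compact interval, vanishing at both ends, with Fisher information $I_0$. Suppose the data take finitely many values, with smooth positive likelihood and Fisher information at most $I$. Then every estimator has Bayes mean squared error at least $1/(I+I_0)$.

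Give the coordinates $z_{hk}$, for $(h,k)\ne o$, independent squared-cosine priors on $I_k$. Each has $I_0=(2\pi K/\ell)^2$. One complete draw has Fisher information $4a_i/(1-a_i/\pi_i)\le c_i$ about $z_i$. Apply the inequality to $u_{t,i}$, conditionally on the other coordinates and the allocator's randomness. By (15), the prior-averaged regret is at least a constant times

$$\sum_{i\ne o}\sum_{t=1}^N\frac{c_i}{r(t-1)c_i+I_0}\ge\frac1r\sum_{i\ne o}\log\Big(1+\frac{rNc_i}{I_0}\Big).$$

Finally, $Nc_i/I_0\gtrsim Nw/(HK^2)\ge\sqrt N$, and the sum has $HK-1\ge HK/2$ terms. Some stationary law therefore forces regret $\gtrsim HK\log N$.

Stationary laws belong to both environment classes for every $\delta$. Combining this bound with Appendix B and Theorem 2 proves (3). The lower-bound constructions satisfy the Hellinger constraint, and $\rho\le\mathrm{Hel}$ transfers the upper bound. This completes the proof of Theorem 1. □

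## D DRIFT CAUSED BY A CHANGING POLICY

### D.1 Comparison with Hellinger distance

For $f\ge0$, the triangle inequality in $L^2$ gives

$$\big(\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\big)^2\le\int f\,(\sqrt{dP}-\sqrt{dP'})^2.$$

Sum this over $f=W_i$, or over $f=\|Z\|^2\mathbf 1\{\iota=i\}$. Each family sums to at most one, which bounds the first two entries of $\rho$. Factoring $dP-dP'$ and applying Cauchy–Schwarz gives $\|\gamma-\gamma'\|\le\mathrm{Hel}(P,P')(\sqrt A+\sqrt{A'})$. Thus $\rho\le\mathrm{Hel}$.

The score function may also change. Suppose $P$ and $P'$ arise from prompt–program–trace laws $\Pi$ and $\Pi'$ and centered scores $Z$ and $Z'$. If $\|Z-Z'\|_{L^2(\Pi')}\le\delta'\sqrt{A'}$ with $\delta'\le1$, then

$$\rho(P,P')\le2\,\mathrm{Hel}(\Pi,\Pi')+\delta'.$$

To see this, pass through the law induced by $(\Pi',Z)$, whose value of $\sqrt A$ is at most $2\sqrt{A'}$. Apply the preceding bounds to the change of law and the $L^2$ triangle inequality to the change of score.

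### D.2 Proof of Proposition 3

Appendix C is realized by taking the stratum as the prompt and using a fixed uniform policy over two programs with scores $\pm1$.

For Appendix B, start with an environment of drift $\delta/2$. Identify each observation with the set of atoms consistent with it. The round-$t$ law then has the form $P(\mathsf s,\mathsf o_t)$, where $\mathsf s$ is a seed drawn before play and $\mathsf o_t$ lists the earlier observations. Such lists range over a finite set $\mathcal O$, and the drift bound holds for every one of them.

Use one prompt and programs $(\mathsf o,\psi)\in\mathcal O\times\{\pm1\}$. Give each program the conditional law of $(\tau,R)$ given $\psi$ under $P(\mathsf s,\mathsf o)$. This trace law never changes. For small $\varsigma>0$, use the policy

$$\pi_\theta(\mathsf o,\psi)\propto\exp\big\{\sqrt{1-\varsigma^2}\,\theta_0\psi+\varsigma\theta_{\mathsf o}/\sqrt2\big\}.$$

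It has common support, and its score has norm at most one when $\theta_0=0$. In round $t$, set $\theta_{\mathsf o_t}=\varsigma^{-2}$ and all other coordinates to zero. This parameter is a known function of the allocator's observations.

Let $\varsigma\to0$. The probability of ever drawing a label other than the current $\mathsf o_t$ tends to zero. Outside that event, the observations are known functions of those in Appendix B. The coefficients $(a,c,\gamma)$ converge uniformly to those of $P(\mathsf s,\mathsf o_t)$, with $\gamma$ padded by zeros.

Since $A$ is bounded below in the hard family, the $\rho$-drift is at most $\delta$ for small $\varsigma$. Losses are bounded, so each allocator in the new game induces one in the original game with the same regret up to $o(1)$, uniformly over allocators. The lower bounds follow. □
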